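\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The largest clusters of microclustering Ewens--Pitman random partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beraha and Favaro proved that the largest cluster of an Ewens--Pitman partition of $n$ records has size $o_{\mathrm p}(n)$ when the strength is $\theta=\lambda n$. We show that its size is $\{\log n-(1+\alpha)\log\log n\}/\log(1+\lambda)+O_{\mathrm p}(1)$, where $\alpha$ is the discount, and that its fluctuations follow an oscillating discrete Gumbel law. This answers a question of Bercu, Favaro and Laulin. The result follows from a finite-sample theorem that is uniform in $n$, $\alpha$ and $\theta$. With $\kappa=n\theta/(n+\theta)$, the $k\le\kappa$ largest cluster sizes are within total variation distance $C(k/\kappa)\log^2(e\kappa/k)$ of the $k$ largest points of an explicit Poisson process. For $\theta=O(n)$ and $\alpha$ bounded away from one, this order is optimal for every $k$. We also prove that, for $\theta$ bounded away from zero, the Poisson description holds exactly when the largest cluster is sub-linear.
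\end{abstract}

\section{Introduction}

\subsection{Motivation: the size of the largest entity}

In entity resolution a cluster collects the records of one individual. A prior on partitions of $n$ records therefore determines how many times the most duplicated individual is expected to appear. This number should remain small as the database grows, which led \citet{Mil15} to require that the largest cluster have size $o_{\mathrm p}(n)$. We use the term microclustering in this sense. The requirement is qualitative: it does not distinguish a prior whose largest cluster has $\log n$ records from one whose largest cluster has $n/\log n$. To calibrate a prior, or to check it against a resolved database, one needs the distribution of its largest clusters.

\subsection{Background and challenges}

Under the Ewens--Pitman (EP) prior with fixed discount $\alpha$ and strength $\theta$, the largest cluster contains a positive fraction of the sample \citep{Pit95,PY97}. \citet{BFL26} showed that this fraction has mixed Gaussian fluctuations. \citet[Theorem 1]{BF25} proved that the choice $\theta=\lambda n$, which they call the microclustering EP (M-EP) prior, makes the fraction vanish. In that regime, laws of large numbers and central limit theorems are available for the number of clusters and for the counts of clusters of fixed size \citep{CDF25,BF25,BCDF26}. The growth rate of the largest cluster, and whether its fluctuations are Gaussian, are posed as open questions by \citet[Section 5]{BFL26}.

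Two neighbouring regimes are understood. If $n\to\infty$ first and $\theta\to\infty$ afterwards, the largest Poisson--Dirichlet frequencies converge, once centred and scaled, to a Gumbel point process; see \citet{Gri79} for $\alpha=0$ and \citet{Han09} for general $\alpha$. For $\alpha=0$, \citet{Tsu19} studied Poisson approximations with growing $\theta$, including the largest block when $\theta$ is of order $n^2$. The classical total variation estimates for the Ewens model concern the small blocks \citep{ABT92,AST95}. For the large blocks, the difficulty is to control, uniformly in the parameters, a growing number of counts that are dependent through both the sample size and the discount.

\subsection{Preview of our contributions}

Our main result, Theorem \ref{thm:main}, approximates the $k$ largest clusters by the $k$ largest points of a Poisson process, with an error bound whose constant is absolute. A matching lower bound shows that, under the M-EP prior, the error for the largest cluster has exact order $(\log n)^2/n$, and that the approximation holds if and only if $k=o(n)$. Theorem \ref{thm:iff} shows that the Poisson description is equivalent to microclustering, also when $\alpha$ tends to one. Theorem \ref{thm:law} answers the two questions of \citet{BFL26}: the growth is logarithmic, and no normalization gives a Gaussian limit. Proposition \ref{prop:second} identifies the leading correction to the Poisson law.

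The proof writes the law of the large clusters as a mixture of Poisson processes with complex intensities, and expands the resulting density in Poisson chaos. It draws on the tilted conditioning relation of \citet{AT94}, the gamma randomization of \citet[Proposition 21]{PY97}, and the use of correlation functions in \citet{Han09}. Bounding a Poisson approximation through an orthogonal expansion is in the spirit of \citet{ZH10}.

\section{The largest clusters of the Ewens--Pitman prior}

\subsection{The EP prior and its Poisson counterpart}

Let $\alpha\in[0,1)$ and $\theta>0$, and write $(a)_{(j)}=a(a+1)\cdots(a+j-1)$. We write $\Pi_n\sim\mathrm{EP}(\alpha,\theta)$ if each partition of $[n]=\{1,\dots,n\}$ with block sizes $n_1,\dots,n_j$ has probability
\begin{equation}\label{eq:eppf}
\frac{1}{(\theta)_{(n)}}\prod_{i=1}^j\{\theta+(i-1)\alpha\}(1-\alpha)_{(n_i-1)}.
\end{equation}
The case $\theta=\lambda n$, with $\alpha$ and $\lambda>0$ fixed, is denoted by $\text{M-EP}(\alpha,\lambda)$. Let $M_{r,n}$ be the number of blocks of size $r$, and let $N_{(1),n}\ge N_{(2),n}\ge\cdots$ be the ranked block sizes, completed with zeros. Set
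\[
z=\frac{n}{n+\theta},\qquad \gamma=-\log z,\qquad \ell=\frac1{1-z},\qquad \kappa=\frac{n\theta}{n+\theta}=\theta z=\frac n\ell .
\]
Note that $\min(n,\theta)/2\le\kappa\le\min(n,\theta)$.

\begin{definition}
Let $(P_r)_{r\ge1}$ be independent Poisson variables with means
\[
\mu_r=\theta\ell^{\alpha}\,\frac{(1-\alpha)_{(r-1)}}{r!}\,z^r,
\]
and put $\Lambda_m=\sum_{r>m}\mu_r$. Let $Z_{(1)}\ge Z_{(2)}\ge\cdots$ be the ranked sequence that contains $P_r$ copies of each $r$, completed with zeros. For $k\ge1$ define the total variation distance
\[
d_k=\TV\big((N_{(1),n},\dots,N_{(k),n}),\,(Z_{(1)},\dots,Z_{(k)})\big).
\]
\end{definition}

Thus $\Pr[Z_{(1)}\le m]=e^{-\Lambda_m}$, and $d_k$ is nondecreasing in $k$. Under the M-EP prior, $\mu_r/n$ is the limit of $M_{r,n}/n$ found in \citet[Proposition 1]{BF25}.

\subsection{Poisson approximation under arbitrary scalings}

The first theorem assumes no relation between $n$, $\alpha$ and $\theta$ in its upper bound.

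\begin{theorem}\label{thm:main}
Let $n\ge1$, $\alpha\in[0,1)$, $\theta>0$ and $\Pi_n\sim\mathrm{EP}(\alpha,\theta)$.
\begin{itemize}
\item[i)] There is an absolute constant $C$ such that, for all $1\le k\le\kappa$,
\[
d_k\le C\,\frac k\kappa\log^2\frac{e\kappa}{k}.
\]
\item[ii)] Given $\alpha_0<1$ and $\lambda_0<\infty$, there are $c>0$ and $\kappa_0<\infty$ such that, if $\alpha\le\alpha_0$, $\theta\le\lambda_0n$ and $\kappa\ge\kappa_0$, then for all $1\le k\le\kappa$,
\[
d_k\ge c\,\frac k\kappa\log^2\frac{e\kappa}{k}.
\]
\end{itemize}
In particular, under the M-EP prior, $d_1\asymp(\log n)^2/n$, and $d_{k_n}\to0$ if and only if $k_n=o(n)$.
\end{theorem}

The proof is in Appendix \ref{app:main}. Theorem \ref{thm:main} covers every scaling with $\theta_n\to\infty$. Microclustering can also occur with bounded strength, if the discount tends to one. The next theorem includes this case and gives a converse.

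\begin{theorem}\label{thm:iff}
Let $\Pi_n\sim\mathrm{EP}(\alpha_n,\theta_n)$, where $\alpha_n\in[0,1)$ and $\inf_n\theta_n>0$. As $n\to\infty$, the following are equivalent:
\begin{itemize}
\item[i)] $N_{(1),n}/n\to0$ in probability;
\item[ii)] $(1-\alpha_n)/(1+\theta_n)\to0$;
\item[iii)] $d_k\to0$ for every fixed $k$;
\item[iv)] $d_1\to0$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:iff}. The equivalence of i) and ii) is an elementary moment computation, and the substance of the theorem lies in iii) and iv).

\subsection{Growth and fluctuations of the largest cluster}

We now make the law of $N_{(1),n}$ explicit. For $\kappa>1$ let
\[
b_n=\frac1\gamma\left\{\log\kappa-(1+\alpha)\log\log\kappa+\log\frac{(\gamma\ell)^{1+\alpha}}{\Gamma(1-\alpha)}\right\}.
\]

\begin{theorem}\label{thm:law}
Fix $\alpha\in[0,1)$, and let $\Pi_n\sim\mathrm{EP}(\alpha,\theta_n)$ with $\theta_n\to\infty$ and $\theta_n=O(n)$. Then
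\begin{equation}\label{eq:gumbel}
\sup_{m\in\mathbb Z}\left|\Pr[N_{(1),n}\le m]-\exp\{-e^{-\gamma(m-b_n)}\}\right|\to0 .
\end{equation}
\begin{itemize}
\item[i)] If $\theta_n=o(n)$, then $\gamma(N_{(1),n}-b_n)$ converges in distribution to the standard Gumbel law.
\item[ii)] If $\theta_n=\lambda n$, then
\begin{equation}\label{eq:rate}
\E\left|N_{(1),n}-\frac{\log n-(1+\alpha)\log\log n}{\log(1+\lambda)}\right|=O(1).
\end{equation}
No deterministic centring and scaling of $N_{(1),n}$ has a non-degenerate limit law, and every non-degenerate limit along a subsequence is supported on a lattice.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:law}. The oscillation in ii) is of the kind described by \citet{And70} for maxima of independent discrete variables. The next proposition gives the exact size of the departure from the Poisson law.

\begin{proposition}\label{prop:second}
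Let $\Pi_n\sim\text{M-EP}(\alpha,\lambda)$, let $m=m_n$ be integers, and let $n\to\infty$.
\begin{itemize}
\item[i)] If $m-b_n$ is bounded, then
\[
\Pr[N_{(1),n}\le m]=e^{-\Lambda_m}\left\{1+\frac{\lambda m^2}{2(1+\lambda)n}\Lambda_m(1-\Lambda_m)\right\}+O\Big(\frac{\log n}{n}\Big).
\]
\item[ii)] If $m\to\infty$ and $b_n-m\to\infty$, then
\[
\TV\big((M_{r,n})_{r>m},(P_r)_{r>m}\big)\sim\frac{1}{\sqrt{2\pi e}\,\Gamma(1-\alpha)}\Big(\frac{\lambda m}{1+\lambda}\Big)^{1-\alpha}(1+\lambda)^{-m}.
\]
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:second}.

\begin{remark}
If $\theta_n/n\to\infty$, the largest cluster concentrates on two values, whatever the sequence $\alpha_n$. Indeed $z\to0$ and $\Lambda_{m+1}\le z\Lambda_m$. If $m$ is the least integer with $\Lambda_m\le z^{-1/2}$, then $\Pr[N_{(1),n}\notin\{m,m+1\}]\le z^{1/2}+\exp(-z^{-1/2})+d_1\to0$.
\end{remark}

\section{Discussion}

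Under the M-EP prior, $\lambda$ alone sets the leading order of the largest entity, and $\alpha$ first appears in the $\log\log n$ term. Multiplying the size of the database by $1+\lambda$ adds about one record to that entity. The formula $\Pr[N_{(1),n}\le m]\approx e^{-\Lambda_m}$ can thus be used to choose $\lambda$ from a prior bound on the number of duplicates. We do not claim that the rate in Theorem \ref{thm:main} is optimal when $\alpha\to1$ or $\theta/n\to\infty$. Our results also concern the prior only, and the posterior law of the largest entity given noisy records remains to be studied.

\clearpage
\section*{Supplementary material to: The largest clusters of microclustering Ewens--Pitman random partitions}
\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs}

Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. Put $c_r=(1-\alpha)_{(r-1)}/r!$ and $\sigma=\ell\sqrt\kappa$. The binomial series gives
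\begin{equation}\label{eq:sums}
\sum_r r\mu_r=n,\qquad \sum_r r(r-1)\mu_r=\frac{(1-\alpha)n^2}{\theta}.
\end{equation}
From $\mu_1=\kappa\ell^\alpha$ and $\mu_{r+1}/\mu_r=z(r-\alpha)/(r+1)$ we obtain
\begin{equation}\label{eq:ratio}
\Lambda_0\ge\kappa,\qquad \tfrac12z(1-\alpha)\Lambda_m\le\Lambda_{m+1}\le z\Lambda_m\quad(m\ge0).
\end{equation}
We shall also use
\begin{equation}\label{eq:elem}
1\le\gamma\ell\le1/z,\qquad c_r=\frac1r\prod_{i=1}^{r-1}\Big(1-\frac\alpha i\Big)\ge(1-\alpha)r^{-1-\alpha},
\end{equation}
where the last bound follows by applying $1-\alpha/i\ge(1-1/i)^\alpha$ to the factors with $i\ge2$.

\subsection{A complex mixture of Poisson processes}

We first place both models on a scale where the Poisson process has unit rate. Let $R(x)=r$ for $x\in(\Lambda_r,\Lambda_{r-1}]$, $r\ge1$, and let $R(x)=0$ for $x>\Lambda_0$. To each block of $\Pi_n$ of size $r$ attach an independent uniform point of $(\Lambda_r,\Lambda_{r-1}]$, and call the resulting point process $\xi$. Applying $R$ to its points, in increasing order, gives the ranked block sizes. The same operation on a unit-rate Poisson process $\eta$ on $(0,\infty)$ gives $(Z_{(i)})_{i\ge1}$. For $0<y\le\kappa$ write
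\[
u(y)=\frac{R(y)}{\ell},\qquad L(y)=\log\frac{e\kappa}{y},\qquad \delta(y)=\frac{yL(y)^2}{\kappa}.
\]

\begin{lemma}\label{lem:quant}
If $0<x\le y\le\kappa$, then $0\le u(x)-u(y)\le\log(ey/x)$ and $u(y)\le2L(y)$.
\end{lemma}

\begin{proof}
The function $R$ is nonincreasing. If $R(x)>R(y)$, then \eqref{eq:ratio} and $z\le e^{-1/\ell}$ give
\[
x\le\Lambda_{R(x)-1}\le z^{R(x)-R(y)-1}\Lambda_{R(y)}\le y\,e^{-\{R(x)-R(y)-1\}/\ell}.
\]
Since $\ell\ge1$, the first claim follows. By \eqref{eq:sums}, $\kappa\le\Lambda_{R(\kappa)-1}\le n/R(\kappa)$, so $u(\kappa)\le1$. Hence $u(y)\le1+L(y)\le2L(y)$.
\end{proof}

For $a\ge0$ let
\[
\varphi(t)^a=\Big(\frac{1-z}{1-ze^{\ii t}}\Big)^a=\exp\Big\{a\sum_{r\ge1}\frac{z^r}{r}(e^{\ii rt}-1)\Big\}.
\]
This is a negative binomial characteristic function, so for integers $N\ge0$,
\begin{equation}\label{eq:inv}
\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t)^ae^{-\ii Nt}\,\dd t=\frac{(a)_{(N)}}{N!}z^N\ell^{-a},
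\end{equation}
and the integral vanishes for $N<0$. Let $p$ be the value of \eqref{eq:inv} at $a=\theta$, $N=n$, and put
\[
g(s)=\frac{\varphi(s/\sigma)^\theta e^{-\ii ns/\sigma}}{2\pi\sigma p},\qquad |s|\le\pi\sigma.
\]
Let $\tau$ be a gamma variable with shape and rate $\theta/\alpha$, with $\tau=1$ if $\alpha=0$. Define the complex measure
\[
\nu(\dd s,\dd\tau)=g(s)\,\dd s\;\Pr[\tau\in\dd\tau].
\]
It has total mass one, and we denote its variation measure by $|\nu|$. Finally, set $v=\sqrt\kappa(\tau-1)$ and $G=\{|s|\le\sqrt\kappa,\ \tau\le2\}$.

\begin{lemma}\label{lem:nu}
For $\kappa\ge2$,
\begin{gather}
\int_Ge^{(s^2+v^2)/8}\,\dd|\nu|\le C,\qquad \int_{G^c}e^{\kappa\tau/32}\,\dd|\nu|\le Ce^{-\kappa/16},\label{eq:tails}\\
\int_Gs\,\dd\nu=O(\kappa^{-1/2}),\qquad \int_Gs^2\,\dd\nu=1+O(\kappa^{-1/2}).\label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
Since $n,\theta\ge\kappa$ and $\sigma^2=n(n+\theta)/\theta$, Stirling's formula gives $2\pi\sigma p=\sqrt{2\pi}\,e^{O(1/\kappa)}$. We have
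\[
\theta\sum_{r\ge1}z^r=n,\qquad\theta\sum_{r\ge1}rz^r=\sigma^2,\qquad\theta\sum_{r\ge1}r^2z^r\le2\kappa\ell^3.
\]
By Taylor's formula, the numerator of $g(s)$ is therefore $e^{\psi(s)}$, where $|\psi(s)+s^2/2|\le|s|^3/(3\sqrt\kappa)$. For $|s|\le\sqrt\kappa$ this yields
\begin{equation}\label{eq:gauss}
|g(s)|\le Ce^{-s^2/6},\qquad\Big|g(s)-\frac{e^{-s^2/2}}{\sqrt{2\pi}}\Big|\le\frac{C(1+|s|^3)}{\sqrt\kappa}e^{-s^2/6}.
\end{equation}
For all $|s|\le\pi\sigma$,
\[
|\varphi(s/\sigma)|^{-2}=1+4z\ell^2\sin^2\frac{s}{2\sigma}\ge1+\frac{s^2}{3\theta}.
\]
As $(1+x/\theta)^\theta$ increases with $\theta$, we get $|g(s)|\le C\{1+s^2/(3\kappa)\}^{-\kappa/2}$. Consequently
\begin{equation}\label{eq:gtail}
\int_{|s|>\sqrt\kappa}|g(s)|\,\dd s\le C\sqrt\kappa\,(4/3)^{-\kappa/2}\le Ce^{-\kappa/8}.
\end{equation}
In particular $\int|g|\le C$.

The shape of $\tau$ is at least $\kappa$. Chernoff's bound thus gives $\Pr[|v|\ge x]\le2e^{-x^2/4}$ for $0\le x\le\sqrt\kappa$, and so $\E[e^{v^2/8};\tau\le2]\le C$. Also $\E e^{\kappa\tau/2}\le2^\kappa$, whence
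\begin{equation}\label{eq:tautail}
\E[e^{\kappa\tau/32};\tau>2]\le e^{-15\kappa/16}2^\kappa\le e^{-\kappa/16}.
\end{equation}
These bounds also hold when $\alpha=0$. Since $\nu$ is a product measure, together with \eqref{eq:gauss} and \eqref{eq:gtail} they give \eqref{eq:tails}. The second estimate in \eqref{eq:gauss} and \eqref{eq:tautail} give \eqref{eq:moments}.
\end{proof}

For each $(s,\tau)$ define
\[
h(x)=\tau\,\varphi(s/\sigma)^\alpha e^{\ii R(x)s/\sigma}-1,\qquad
\mathcal E_y(h)=\exp\Big\{-\int_0^yh(x)\,\dd x\Big\}\prod_{x\in\eta\cap(0,y]}\{1+h(x)\}.
\]
Observe that $|1+h|\le\tau$.

\begin{lemma}\label{lem:mix}
Let $\kappa\ge2$ and $0<y\le\kappa/64$. The law of $\xi$ restricted to $(0,y]$ has density
\[
f_y=\int\mathcal E_y(h)\,\dd\nu
\]
with respect to the law of $\eta$ restricted to $(0,y]$. Moreover, $\E M_{r,n}\le C\mu_r$ for all $r$.
\end{lemma}

\begin{proof}
Fix disjoint subsets of $[n]$ of sizes $r_1,\dots,r_j$, and let $\bar r=r_1+\dots+r_j$. Formula \eqref{eq:eppf} factorizes: given that these sets are blocks, the other $n-\bar r$ elements form an $\mathrm{EP}(\alpha,\theta+j\alpha)$ partition. Summing over that partition and over the sets, the expected number of ordered $j$-tuples of distinct blocks with sizes $r_1,\dots,r_j$ is
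\[
\frac{n!}{(\theta)_{(n)}}\,\frac{(\theta+j\alpha)_{(n-\bar r)}}{(n-\bar r)!}\prod_{i=1}^j\{\theta+(i-1)\alpha\}c_{r_i},
\]
and it is zero if $\bar r>n$. Now use $\prod_{i=1}^j\{\theta+(i-1)\alpha\}=\theta^j\E\tau^j$, and \eqref{eq:inv} with $a=\theta+j\alpha$ and $N=n-\bar r$. In both cases the expected number equals
\[
\Big(\prod_{i=1}^j\mu_{r_i}\Big)\int\tau^j\varphi(s/\sigma)^{j\alpha}e^{\ii\bar rs/\sigma}\,\dd\nu.
\]
Taking $j=1$ gives $\E M_{r,n}\le\mu_r\int|g|\le C\mu_r$. The interval $(\Lambda_r,\Lambda_{r-1}]$ has length $\mu_r$, so the factorial moment densities of $\xi$ on $(0,y]$ are
\[
\rho_j(x_1,\dots,x_j)=\int\prod_{i=1}^j\{1+h(x_i)\}\,\dd\nu.
\]
For a point process with a bounded number of points, the Janossy densities follow from the factorial moment densities by inclusion--exclusion \citep[Section 5.4]{DVJ03}. On $(0,y]$ they are
\[
\sum_{q\ge0}\frac{(-1)^q}{q!}\int_{(0,y]^q}\rho_{j+q}(x_1,\dots,x_j,w)\,\dd w=\int e^{-\int_0^y(1+h)}\prod_{i=1}^j\{1+h(x_i)\}\,\dd\nu.
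\]
Fubini's theorem applies because $\int\tau^je^{y\tau}\,\dd|\nu|<\infty$. The Janossy densities of $\eta$ on $(0,y]$ all equal $e^{-y}$, and dividing by this value gives $f_y$.
\end{proof}

\subsection{Expansion of the density}

Let $W_y$ be the number of points of $\eta$ in $(0,y]$, and put
\[
\varepsilon(y)=\Big(1+\frac1y\Big)\Big\{\frac{\delta(y)}{L(y)}+\delta(y)^{3/2}\Big\}=(1+y)\Big\{\frac{L(y)}\kappa+\frac{\sqrt y\,L(y)^3}{\kappa^{3/2}}\Big\}.
\]
Since $\varepsilon(y)\ge1/\kappa$, we have $e^{-\kappa/16}\le C\varepsilon(y)$.

\begin{lemma}\label{lem:exp}
There is an absolute constant $c_*\in(0,1/64]$ such that, for $\kappa\ge2$ and $0<y\le c_*\kappa$,
\[
f_y=1-\frac{u(y)^2}{2\kappa}\{(W_y-y)^2-y\}+A_y+B_y,
\]
where $(\E|A_y|^2)^{1/2}\le C\varepsilon(y)$ and $\E|B_y|\le Ce^{-\kappa/16}$.
\end{lemma}

\begin{proof}
Write $L,\delta,\varepsilon$ for the values at $y$, put $u_0=u(y)$, and let $\|\cdot\|$ denote the norm of $L^2((0,y]^j)$. Define $B_y=\int_{G^c}\mathcal E_y(h)\,\dd\nu$. We have
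\[
\E|\mathcal E_y(h)|=\exp\int_0^y\{|1+h|-\operatorname{Re}(1+h)\}\le e^{2y\tau}\le e^{\kappa\tau/32},
\]
so the bound on $B_y$ follows from \eqref{eq:tails}.

On $G$ we use the Poisson chaos expansion \citep{LP11}. It states that a square integrable functional $F$ of $\eta$ equals $\sum_{j\ge0}I_j(\E D^jF)/j!$. Here $D^j$ is the iterated add-one-point difference operator, and the multiple Wiener--It\^o integrals $I_j$ are orthogonal for different $j$, with $\E|I_j(H)|^2=j!\|H\|^2$ for symmetric $H$. By linearity this holds for complex $F$. Since $D^j\mathcal E_y(h)=h^{\otimes j}\mathcal E_y(h)$ and $\E\mathcal E_y(h)=1$,
\[
\E\big|\mathcal E_y(h)-1-I_1(h)-\tfrac12I_2(h\otimes h)\big|^2=\sum_{j\ge3}\frac{\|h\|^{2j}}{j!}\le\|h\|^6e^{\|h\|^2}.
\]
Put $H_1=\int_Gh\,\dd\nu$ and $H_2=\int_Gh\otimes h\,\dd\nu$. By Minkowski's inequality,
\begin{equation}\label{eq:chaos}
f_y-B_y=\nu(G)+I_1(H_1)+\tfrac12I_2(H_2)+S,\qquad(\E|S|^2)^{1/2}\le\int_G\|h\|^3e^{\|h\|^2/2}\,\dd|\nu|.
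\end{equation}
By \eqref{eq:tails}, $\nu(G)=1+O(\varepsilon)$. We estimate $S$, $H_1$ and $H_2$ in turn.

Lemma \ref{lem:quant} and the substitution $x=yw$ give
\begin{equation}\label{eq:norms}
\|u-u_0\|\le C\sqrt y,\qquad\|u^2-u_0^2\|\le C\sqrt y\,L,\qquad\|(1+u)^j\|\le C\sqrt y\,L^j\quad(j=1,2,3).
\end{equation}
Let $X\ge0$ have characteristic function $\varphi^\alpha$. It is stochastically smaller than the geometric variable with characteristic function $\varphi$, and hence than an exponential variable with mean $\ell$. Thus $\E(X/\ell)^j\le j!$. With $U_x=u(x)+X/\ell$ and $\chi(x)=\E\exp(\ii sU_x/\sqrt\kappa)$, we have
\begin{equation}\label{eq:split}
h=(\chi-1)+(\tau-1)\chi,\qquad|\chi|\le1.
\end{equation}

\emph{The remainder.} By \eqref{eq:split}, $|h|\le\{|v|+|s|(1+u)\}/\sqrt\kappa$, and so
\begin{equation}\label{eq:hnorm}
\|h\|\le C\sqrt\delta\,(|s|+|v|).
\end{equation}
Since $\delta\le c_*\log^2(e/c_*)$, we may fix $c_*$ so small that $\delta\le1$ and $\|h\|^2\le(s^2+v^2)/8$. Then \eqref{eq:tails} and \eqref{eq:chaos} give $(\E|S|^2)^{1/2}\le C\delta^{3/2}\le C\varepsilon$.

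\emph{The first kernel.} As $\E\tau=1$, \eqref{eq:tautail} gives $|\E[\tau-1;\tau\le2]|=\E[\tau-1;\tau>2]\le Ce^{-\kappa/16}$. The function $\chi$ does not depend on $\tau$, so the term $(\tau-1)\chi$ contributes $O(e^{-\kappa/16})$ to $H_1$. For the other term,
\[
\chi(x)-1=\frac{\ii s\,\E U_x}{\sqrt\kappa}-\frac{s^2\,\E U_x^2}{2\kappa}+O\Big(\frac{|s|^3\{1+u(x)\}^3}{\kappa^{3/2}}\Big),
\]
where $\E U_x\le1+u(x)$ and $\E U_x^2=u(x)^2+O(1+u(x))$. Integrating with the help of Lemma \ref{lem:nu},
\[
H_1=-\frac{u^2}{2\kappa}+O\Big(\frac{1+u}{\kappa}+\frac{(1+u)^3}{\kappa^{3/2}}\Big).
\]
By \eqref{eq:norms},
\[
\Big\|H_1+\frac{u_0^2}{2\kappa}\Big\|\le C\sqrt y\Big(\frac L\kappa+\frac{L^3}{\kappa^{3/2}}\Big)\le C\varepsilon.
\]

\emph{The second kernel.} The constant function $h_0=\ii su_0/\sqrt\kappa$ also satisfies \eqref{eq:hnorm}. By \eqref{eq:split},
\[
|h-h_0|\le\frac{|v|+|s|(1+u-u_0)}{\sqrt\kappa}+\frac{Cs^2(1+u)^2}{\kappa}.
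\]
Hence $\|h-h_0\|\le C(1+s^2+|v|)\sqrt y\,(\kappa^{-1/2}+L^2/\kappa)$. Using $\|h\otimes h-h_0\otimes h_0\|\le\|h-h_0\|(\|h\|+\|h_0\|)$ and \eqref{eq:tails}, we obtain
\[
\Big\|H_2-\int_Gh_0^2\,\dd\nu\Big\|\le Cy\Big(\frac L\kappa+\frac{L^3}{\kappa^{3/2}}\Big)\le C\varepsilon.
\]
By \eqref{eq:moments}, $\int_Gh_0^2\,\dd\nu=-u_0^2/\kappa+O(L^2\kappa^{-3/2})$. The constant $1$ has norm $y$ on $(0,y]^2$, so $\|H_2+u_0^2/\kappa\|\le C\varepsilon$.

Finally, $I_1(1)=W_y-y$ and $I_2(1)=(W_y-y)^2-W_y$, whose sum is $(W_y-y)^2-y$. Substituting the estimates into \eqref{eq:chaos} completes the proof.
\end{proof}

The identity
\[
\E[(W_y-y)^2-y;\,W_y\le j]=-y(j+1-y)\Pr[W_y=j]
\]
follows by induction on $j\ge0$. If $y=\Lambda_m$, then $R(y)=m+1$, and $N_{(j+1),n}\le m$ exactly when $\xi$ has at most $j$ points in $(0,y]$. So for $\kappa\ge2$ and $y=\Lambda_m\le c_*\kappa$, Lemma \ref{lem:exp} gives
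\begin{equation}\label{eq:cdf}
\Pr[N_{(j+1),n}\le m]-\Pr[Z_{(j+1)}\le m]=\frac{(m+1)^2}{2\sigma^2}\,y(j+1-y)\Pr[W_y=j]+O(\varepsilon(y)).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We start with i). If $k>c_*\kappa$, then $\delta(k)\ge c_*$ and the bound is trivial. Otherwise $\kappa\ge64$ and $J=\lfloor c_*\kappa/k\rfloor\ge1$. Since $\E\{(W_y-y)^2-y\}^2=2y^2+y$, Lemmas \ref{lem:quant} and \ref{lem:exp} give
\begin{equation}\label{eq:L2}
(\E|f_y-1-B_y|^2)^{1/2}\le C\delta(y),\qquad1\le y\le c_*\kappa.
\end{equation}
Let $T_k$ be the $k$-th point of $\eta$. From $\E e^{T_k/2}=2^k$ we get, for $x\ge0$,
\[
\Pr[T_k>xk]\le\min\{1,(2e^{-x/2})^k\}\le2e^{-x/2}.
\]

Fix a set $D\subset\{0,1,\dots\}^k$. Let $F_j$ be the set of configurations whose $k$-th point lies in $((j-1)k,jk]$ and whose first $k$ points are mapped by $R$ into $D$. The sets $F_j$ are disjoint, and $F_j$ depends only on the points in $(0,jk]$. We apply \eqref{eq:L2}, the Cauchy--Schwarz inequality and $\delta(jk)\le j\delta(k)$. For $1\le j\le J$ this gives
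\[
|\Pr[\eta\in F_j]-\Pr[\xi\in F_j]|=|\E[1-f_{jk};\eta\in F_j]|\le Cje^{-j/4}\delta(k)+Ce^{-\kappa/16}.
\]
Summing over $j$,
\begin{align*}
\Pr[(Z_{(i)})_{i\le k}\in D]-\Pr[(N_{(i),n})_{i\le k}\in D]
&\le\Pr[T_k>Jk]+\sum_{j=1}^J\big(\Pr[\eta\in F_j]-\Pr[\xi\in F_j]\big)\\
&\le2e^{-J/2}+C\delta(k)+CJe^{-\kappa/16}.
\end{align*}
The first and last terms are at most $Ck/\kappa\le C\delta(k)$. Taking the supremum over $D$ proves i).

We turn to ii), where constants may depend on $\alpha_0$ and $\lambda_0$. Suppose first that $k\le c'\kappa$, for a small constant $c'\le c_*$ to be chosen. Let $m$ be the least integer with $\Lambda_m\le k/4$, and put $y=\Lambda_m$. Since $z\ge1/(1+\lambda_0)$, \eqref{eq:ratio} gives
\begin{equation}\label{eq:yk}
\frac{(1-\alpha_0)k}{8(1+\lambda_0)}\le y\le\frac k4.
\end{equation}
Let $u_0=(m+1)/\ell$. The $\lceil\ell\rceil$ integers $r$ that follow $m$ are at most $\ell(1+u_0)$. Keeping only these terms in $\Lambda_m$, and using \eqref{eq:elem},
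\[
y\ge(1-\alpha_0)\,\theta\,(1+u_0)^{-2}e^{-(1+\lambda_0)(1+u_0)}\ge(1-\alpha_0)\,\kappa\,e^{-(3+\lambda_0)(1+u_0)}.
\]
Hence $u_0\ge cL(y)$ if $c'$ is small.

Take $j=\lfloor y+\sqrt y\rfloor$. Then $j\le3k/4$, so $j+1\le k$. Also $j+1-y\ge\sqrt y$, and Stirling's formula gives $\Pr[W_y=j]\ge c/\sqrt{1+y}$. By \eqref{eq:yk}, $y$ is bounded away from zero, so \eqref{eq:cdf} yields
\[
d_k\ge\delta(y)\big[c-C\{L(y)^{-1}+\delta(y)^{1/2}\}\big].
\]
For $c'$ small the bracket is at least $c/2$. Since $\delta(y)\ge(y/k)\delta(k)$, the claim follows from \eqref{eq:yk}.

Finally, let $c'\kappa<k\le\kappa$ and $\kappa\ge\kappa_0=1/c'$. Then $d_k\ge d_{\lfloor c'\kappa\rfloor}$, which is bounded away from zero by the case just proved, while $\delta(k)\le4/e$. This proves ii). The statements on the M-EP prior follow from $\kappa=\lambda n/(1+\lambda)$ and the monotonicity of $d_k$. \qed

\subsection{Proof of Theorem \ref{thm:iff}}\label{app:iff}

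We omit the index $n$ from the parameters. Let $V=\sum_i(N_{(i),n}/n)^2$. Two given elements share a block with probability $(1-\alpha)/(1+\theta)$. Therefore
\[
\Big(\frac{N_{(1),n}}n\Big)^2\le V\le\frac{N_{(1),n}}n\le1,\qquad\E V=\frac1n+\frac{n-1}{n}\,\frac{1-\alpha}{1+\theta},
\]
which shows that i) and ii) are equivalent. Clearly iii) implies iv).

If ii) fails, then along a subsequence $\alpha$ is bounded away from one, and $\theta$ is bounded away from zero and infinity. By \eqref{eq:elem}, $\ell\ge n/\theta$ and $z^n\ge e^{-\theta}$,
\[
\Lambda_n\ge\sum_{n<r\le2n}\mu_r\ge\tfrac14(1-\alpha)\theta^{1-\alpha}e^{-2\theta}.
\]
Thus $d_1\ge\Pr[Z_{(1)}>n]=1-e^{-\Lambda_n}$ does not tend to zero. So iv) implies ii).

It remains to deduce iii) from i) and ii). By passing to subsequences, we may assume either that $\theta\to\infty$, or that $\theta$ is bounded and $\alpha\to1$. Theorem \ref{thm:main} settles the first case. In the second case we raise the strength by deleting blocks. Fix $k$ and $j\ge2k$, and delete the first $j$ blocks of $\Pi_n$ in the order of their least elements. Let $n'$ be the number of remaining elements. Since $n'\ge n-jN_{(1),n}$, we have $n'/n\to1$ in probability. Given $n'\ge1$, the remaining partition is $\mathrm{EP}(\alpha,\theta')$ with $\theta'=\theta+j\alpha$, by the factorization used in Lemma \ref{lem:mix}. Primes will denote quantities computed from $(n',\alpha,\theta')$. We make three comparisons.

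First, rank the blocks of $\Pi_n$ by size, breaking ties at random. By exchangeability, given the ranked sizes, the order of least elements is a size-biased order. When $jN_{(1),n}<n$, the conditional probability of deleting one of the $k$ top-ranked blocks is at most $jkN_{(1),n}/(n-jN_{(1),n})$. By i), with probability tending to one the deletion leaves the $k$ largest sizes unchanged.

Second, $\kappa'\ge j/2$ with probability tending to one. On this event Theorem \ref{thm:main} gives $d_k'\le C\sqrt{k/j}$, because $x\log^2(e/x)\le C\sqrt x$ on $(0,1]$.

Third, we compare the two Poisson models. It suffices to consider a deterministic sequence $n'\sim n$. Let $r_n=\max\{2,n(1-\alpha)^{1/4}\}$, which is $o(n)$. By \eqref{eq:sums}, $\sum_{r>r_n}(\mu_r+\mu_r')\to0$. Also, $n\log(z'/z)$ is bounded, so uniformly in $r\le r_n$,
\[
\frac{\mu_r'}{\mu_r}=\Big(\frac{\theta'}{\theta}\Big)^{1-\alpha}\Big(\frac{n'+\theta'}{n+\theta}\Big)^\alpha\Big(\frac{z'}z\Big)^r\to1.
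\]
Realize both models as thinnings of one Poisson process with means $\max(\mu_r,\mu_r')$. Each point of size $r$ belongs to both, independently, with probability $\min(\mu_r,\mu_r')/\max(\mu_r,\mu_r')$. With probability tending to one, the $k$ top-ranked points of this process belong to both models. Hence $\TV((Z_{(i)})_{i\le k},(Z'_{(i)})_{i\le k})\to0$.

The three comparisons give $\limsup_nd_k\le C\sqrt{k/j}$. Letting $j\to\infty$ proves iii). \qed

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}

From now on constants may depend on $\alpha$ and on the sequence $(\theta_n)$. Since $c_r=r^{-1-\alpha}\{1+O(1/r)\}/\Gamma(1-\alpha)$, for $m,i\ge1$ we have $c_{m+i}=m^{-1-\alpha}\{1+O(i/m)\}/\Gamma(1-\alpha)$. Using $\sum_{i\ge1}z^i=z\ell$ and $\sum_{i\ge1}iz^i=z\ell^2$, we find
\begin{equation}\label{eq:Lambda}
\Lambda_m=\frac{\kappa}{\Gamma(1-\alpha)}\Big(\frac\ell m\Big)^{1+\alpha}e^{-\gamma m}\Big\{1+O\Big(\frac\ell m\Big)\Big\}.
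\end{equation}
Here $\kappa\to\infty$, while $\gamma$ and $\gamma\ell$ are bounded by \eqref{eq:elem}. If $x=\gamma(m-b_n)$ stays in a bounded set, then $\gamma m\sim\log\kappa$, and \eqref{eq:Lambda} gives, uniformly,
\[
\Lambda_m=e^{-x}\Big(\frac{\log\kappa}{\gamma m}\Big)^{1+\alpha}\{1+o(1)\}=e^{-x}\{1+o(1)\}.
\]
Since $|\Pr[N_{(1),n}\le m]-e^{-\Lambda_m}|\le d_1\to0$, the convergence \eqref{eq:gumbel} holds on such sets. It extends to all $m$ by monotonicity. If $\theta_n=o(n)$, the mesh $\gamma$ tends to zero, and i) follows.

Now let $\theta_n=\lambda n$, so that $z$, $\ell$ and $\gamma=\log(1+\lambda)$ are constant. Put $m_0=\lfloor b_n\rfloor$, so that $\Lambda_{m_0}\asymp1$. By Lemma \ref{lem:mix} and \eqref{eq:ratio},
\[
\Pr[N_{(1),n}>m_0+i]\le C\Lambda_{m_0+i}\le Cz^i,\qquad\Pr[N_{(1),n}\le m_0-i]\le\exp(-cz^{-i})+d_1.
\]
Sum the first bound over $i\ge0$ and the second over $1\le i\le m_0$. This gives $\E|N_{(1),n}-m_0|\le C+m_0d_1=O(1)$, which proves \eqref{eq:rate}.

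Along any subsequence on which $b_n-\lfloor b_n\rfloor\to w\in[0,1]$, \eqref{eq:gumbel} shows that $N_{(1),n}-\lfloor b_n\rfloor$ converges in distribution to the law $Q_w$ given by
\[
Q_w((-\infty,i])=\exp\{-e^{-\gamma(i-w)}\},\qquad i\in\mathbb Z,
\]
whose support is $\mathbb Z$. By the convergence of types theorem, any non-degenerate subsequential limit under another normalization is an affine image of some $Q_w$. It is therefore supported on a lattice. Since $b_n\to\infty$ and $b_{n+1}-b_n\to0$, both $w=0$ and $w=1/2$ occur. A non-degenerate limit along the whole sequence would make $Q_{1/2}$ the image of $Q_0$ under an increasing affine map. This map sends $\mathbb Z$ onto $\mathbb Z$, so it is an integer translation, which contradicts the formula for $Q_w$. \qed

\subsection{Proof of Proposition \ref{prop:second}}\label{app:second}

Put $y=\Lambda_m$, and recall that $\sigma^2=\kappa\ell^2=(1+\lambda)n/\lambda$. In case i), $y\asymp1$ and $m=O(\log n)$, so $\varepsilon(y)=O(\log n/n)$. The claim follows from \eqref{eq:cdf} with $j=0$.

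In case ii), \eqref{eq:ratio} and $\Lambda_{\lfloor b_n\rfloor}\asymp1$ give $y\to\infty$. By \eqref{eq:Lambda}, $L(y)\sim\gamma m\to\infty$. Hence $\delta(y)\to0$ and $\varepsilon(y)=o(m^2y/\sigma^2)$. Given the counts in the intervals $(\Lambda_r,\Lambda_{r-1}]$, $r>m$, the points of both $\xi$ and $\eta$ are independent and uniform in these intervals. The distance in ii) therefore equals $\E|f_y-1|/2$. By Lemma \ref{lem:exp}, this is
\[
\frac{(m+1)^2}{4\sigma^2}\,\E|(W_y-y)^2-y|+o\Big(\frac{m^2y}{\sigma^2}\Big).
\]
The variables $\{(W_y-y)^2-y\}/y$ are bounded in $L^2$ and converge in distribution to $Y^2-1$, where $Y$ is standard normal. Since $\E|Y^2-1|=4/\sqrt{2\pi e}$, the distance is asymptotic to $m^2\Lambda_m/(\sqrt{2\pi e}\,\kappa\ell^2)$. Substituting \eqref{eq:Lambda} completes the proof. \qed

\end{document}
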